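# How well does quickshift follow an edge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickshift superpixels tend to follow the edges of an image, and their number can be kept under control by scaling the kernel size $k$ with the image size. We ask whether edges survive this scaling. For a straight edge of contrast $h$ in Gaussian noise of level $\sigma$, we prove that exact recovery has a sharp threshold at $h\approx 0.69\,(\sigma k)^{1/2}(\log k)^{1/4}$. For fainter edges, the superpixel boundaries miss the edge by $\min\{k^{3/5}e^{h^2/(40\sigma^2)},\,k\sigma/h\}$ pixels, up to logarithmic factors. In particular, reducing the noise can increase the error by a power of $k$. Rescaling the colors together with $k$ restores exact recovery at a much lower signal-to-noise ratio.

## 1 INTRODUCTION

Quickshift (Vedaldi and Soatto, 2008) treats each pixel as a point with two spatial and three color coordinates. It estimates the density of these points at scale $k$, and links every pixel to the closest denser one within distance $d_m$. The trees formed in this way are the superpixels.

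Garreau (2022) obtained two results about this procedure. The first concerns flat regions and leads to a rule: when the image is enlarged, multiply $k$ and $d_m$ by the same factor. The second says that the density increases away from an edge whose contrast is at least $3k$, which explains why such edges are found.

These results pull in opposite directions. Enlarging an image does not change its colors, so under the scaling rule every edge eventually has contrast far below $3k$. This paper determines what happens to the edge then.

### 1.1 Summary of the paper

We study a two-color image with i.i.d. Gaussian noise. We keep the true density estimate and the five-dimensional distance throughout.

Our first result is the exact contrast above which no superpixel straddles the edge (Theorem 3.1). **The contrast needed grows like $\sqrt k$, up to a logarithm.** Our second result gives the size of the error for fainter edges (Theorem 4.1). **At fixed contrast and noise, the edge is missed by about $k^{3/5}$ pixels, and the error is not monotone in the signal-to-noise ratio.**

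Section 2 sets up the model. Sections 3 and 4 treat strong and faint edges, and Section 5 amends the scaling rule. The main text contains sketches, and complete proofs are in the supplementary material.

### 1.2 Related work

The closest result is Theorem 4.1 of Garreau (2022). For contrast at least $3k$, it orders the densities of two given neighboring pixels with probability at least $1-16\sigma^2$. Its consequences are drawn for a variant of quickshift that ignores color when choosing links. Our results cover the whole edge, keep the color term, and include lower bounds. We borrow from that paper the idea of approximating the density estimates by independent variables.

Other analyses concern i.i.d. samples from a continuous density. Jiang (2017), Jiang et al. (2018) and Verdinelli and Wasserman (2018) study the recovery of modes and of regions around them. The use of a density valley as a barrier, on which our upper bounds rely, appears in the first two. Zhang and Chen (2026) observe that nearest-denser-neighbor paths cross cluster boundaries, and prove consistency after adding a gradient step to the algorithm.

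For superpixels, edge adherence is usually measured empirically, through boundary recall (Stutz et al., 2018). For denoising filters it has been studied theoretically (Arias-Castro and Donoho, 2009; Maleki et al., 2012).

Close to a faint edge, quickshift turns out to imitate the Poisson nearest-neighbor tree of Aldous (2018). We use his coalescence theorem, and our Lemma C.2 is a perturbed lattice analogue of his bound on the displacement of ancestors.

## 2 QUICKSHIFT NEAR AN EDGE

### 2.1 The model

To avoid image borders, we take the pixels to be the points of the cylinder $(\mathbb Z/n\mathbb Z)\times(\mathbb Z+\frac12)$. The kernel size $k$ is a positive integer and $n\ge 7k$. The *edge* is the circle where the second coordinate vanishes. A pixel $x=(i,j)$ has *side* $\varepsilon_x=\operatorname{sign}(j)$ and *depth* $u_x=|j|$.

**Assumption 2.1 (Noisy edge).** The colors are $\xi_x=c_{\varepsilon_x}+\sigma Z_x$, where $c_+\ne c_-$ are in $\mathbb R^3$ and the $Z_x$ are i.i.d. $\mathcal N(0,\mathrm I_3)$.

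We write $c_+-c_-=h\mathbf e$ with $\|\mathbf e\|=1$ and $h>0$. The signal-to-noise ratio is $s=h/\sigma$, and $\ell=\log k$.

**Assumption 2.2 (Scaling).** We let $k\to\infty$ with $d_m\in[k,\infty]$ and $n=k^{\nu+o(1)}$. Moreover $1/\ell\le\sigma\le A$ and $s\ge 1/A$. Here $\nu\ge1$ and $A\ge 1$ are fixed.

Scaling the default hyperparameters with the image corresponds to $d_m=2k$ and $\nu=1$. "With high probability" (w.h.p.) means with probability tending to one. The constants $c,C>0$ may depend on $\nu$ and $A$ and may change from line to line.

### 2.2 Graph construction

Set
$$d(x,y)^2=|x-y|^2+\|\xi_x-\xi_y\|^2,\qquad P_x=\sum_{|y-x|_\infty\le 3k}e^{-d(x,y)^2/(2k^2)} .$$
Among the pixels $y$ with $|y-x|_\infty\le3k$ and $P_y>P_x$, quickshift picks one minimizing $d(x,y)$. It creates the link $x\to y$ if the *length* $d(x,y)$ is at most $d_m$. Superpixels are the connected components of this graph. We omit the tiny perturbation that implementations add to $P$ to break ties.

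The *path* of a pixel is obtained by following links. Two pixels share a superpixel exactly when their paths meet. A link *crosses* if its ends are on opposite sides. The edge is *recovered* if no link crosses, or equivalently if no superpixel meets both sides.

### 2.3 The density estimate as an energy

Let $\Sigma=\sum_{|j|\le3k}e^{-j^2/(2k^2)}$. For a depth $u$, let
$$\varphi(u)=\frac1\Sigma\sum_{|j|<u,\ |j|\le 3k}e^{-j^2/(2k^2)} .$$
A pixel at depth $u$ gives a fraction $(1+\varphi(u))/2$ of its spatial kernel weight to its own side. The function $\varphi$ is nondecreasing and equals $1$ beyond $3k$. Since $k\le\Sigma\le4k$, for depths $u\le v$ we have
$$\varphi(u)\le \frac{Cu}k,\qquad \varphi(v)-\varphi(u)\le \frac{C(v-u)}k,\qquad \varphi(v)-\varphi(u)\ge \frac{c(v-u)}k\ \text{ if }v\le3k. \tag{1}$$

Define the *energy*
$$H_x=\frac{2k^2}{\sigma^2}\Big(1-\frac{P_x}{\Sigma^2}\Big)-3-\frac{s^2}4 ,$$
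which strictly decreases along links. Also set
$$a_x=\tfrac s2\big(1-\varphi(u_x)\big),\qquad t_x=\|Z_x+\varepsilon_xa_x\mathbf e\|,\qquad \psi_x=\tfrac{s^2}4\varphi(u_x)^2 .$$
Let $W$ be the set of pixels of depth at most $20k$.

**Lemma 2.1 (Uniform approximation).** *Under Assumptions 2.1 and 2.2, w.h.p., every $x\in W$ satisfies*
$$|H_x-(t_x^2-\psi_x)|\le\eta:=\ell^3\big(s/k+s^4/k^2\big).$$

Here $\sigma t_x$ is the distance from $\xi_x$ to the local average of the noiseless image. Thus **near the edge, quickshift favors the pixels whose color is halfway between $c_-$ and $c_+$**. These are exactly the pixels whose color says least about their side.

## 3 STRONG EDGES

We start with a deterministic condition, valid for every $k$ and $d_m$.

**Proposition 3.1 (Bounded noise).** *There is an absolute constant $C_0$ with the following property. Suppose that $\|\xi_x-c_{\varepsilon_x}\|\le\zeta$ for all pixels of depth at most $6k$, and that $\min(h,k)^2\ge C_0\zeta k$. Then the edge is recovered.*

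For Gaussian noise we can locate the transition exactly. Let $\beta=\int_{-3}^3e^{-t^2/2}\,dt$ and
$$J(\alpha)=\frac12\min_{\theta\ge0}\Big\{\big(\sqrt2+\alpha\cosh\theta\big)^2+\big(\sqrt2+\alpha e^{-\theta}\big)^2\Big\}.$$
On $[0,\infty)$, $J$ increases continuously and strictly from $2$ to infinity. Let $\alpha_\nu$ solve $J(\alpha_\nu)=\nu+\frac32$, and define $h_c>0$ by
$$h_c^2=\alpha_\nu\,\beta\,\sigma k\sqrt{\log k}.$$

**Theorem 3.1 (Sharp threshold for recovery).** *Suppose that Assumptions 2.1 and 2.2 hold, and fix $\delta>0$. If $h\ge(1+\delta)h_c$, then w.h.p. the edge is recovered. If $h\le(1-\delta)h_c$, then w.h.p. it is not.*

Numerically $\alpha_1\approx0.192$ and $\beta\approx2.50$, which gives the constant in the abstract.

*Sketch of the proof.* A crossing link has length at least about $h$, because of the color term. Its origin must therefore be denser than every pixel on its own side within about that distance. Over a distance $h$, the mean density rises by $h^2/(\beta\sigma k)$ standard deviations. So a crossing needs two unusually dense pixels, one at each end. The two squares in $J$ are their costs when the target is at depth $h\sinh\theta$, and there are $k^{\nu+3/2+o(1)}$ candidate pairs. ∎

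## 4 FAINT EDGES

Below the threshold, the relevant length is
$$w=\min\big\{k^{3/5}e^{s^2/40},\ k/s\big\}.$$

**Theorem 4.1 (Localization error).** *Suppose that Assumptions 2.1 and 2.2 hold and that $s\le\sqrt k\,\ell^{-6}$.*

1. *For any given point $o$ of the edge, w.h.p. all pixels within distance $w\ell^{-10}$ of $o$ belong to a single superpixel.*
2. *W.h.p., no superpixel contains pixels of depth greater than $w\ell^{13}$ on both sides.*

In other words, **boundary recall tends to zero at tolerances somewhat below $w$, and to one at tolerances somewhat above $w$**. The error is present along almost all of the edge. Theorems 3.1 and 4.1 give the following picture, up to factors $k^{o(1)}$.

| Signal-to-noise ratio | Error in pixels |
|---|---|
| $s=o(\sqrt{\log k})$ | $k^{3/5}$ |
| $s=\gamma\sqrt{\log k}$, $0<\gamma\le4$ | $k^{3/5+\gamma^2/40}$ |
| $4\sqrt{\log k}\le s\le k^{o(1)}$ | $k$ |
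| $s=k^b$, $0<b<1/2$ | $k^{1-b}$ |
| $s=k^b$, $b>1/2$ | none |

For fixed $h$, lowering the noise from $\sigma=h$ to $\sigma=h/(4\sqrt{\log k})$ raises the error from about $k^{3/5}$ to about $k$. So **a cleaner image can be segmented much less accurately**.

*Sketch of the proof.* Among $r^2$ pixels near the edge, the one closest to the halfway color has $t^3e^{-s^2/8}\approx r^{-2}$. Up to logarithms, $\psi$ varies by $r^2/k^2$ over the same region. Equating this with $t^2$ gives $r^5=k^3e^{s^2/8}$. With less noise, halfway pixels are rarer and each one attracts a larger region.

When $s\gg\sqrt{\log k}$ there are no halfway pixels. The energy then has fluctuations of order $s$ and slope of order $s^2/k$, which balance at $r=k/s$.

Below scale $w$, energies are ordered almost like i.i.d. variables, and paths merge regardless of the edge. A path that starts well above scale $w$ soon reaches an energy too low to approach the edge. ∎

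## 5 A PRACTICAL CONSEQUENCE

Quickshift can be run after multiplying all colors by a factor $\tau$, the *ratio* hyperparameter. By Proposition 3.1, an edge with noise bounded by $\zeta$ is then recovered whenever
$$\frac{C_0\zeta}{h^2}\le\frac\tau k\le\frac1{C_0\zeta}.$$
This depends on the hyperparameters only through $\tau/k$. Hence **the guarantee is preserved if the ratio is scaled together with $k$ and $d_m$**.

The interval is nonempty when $h\ge C_0\zeta$. For Gaussian noise, $\zeta\le C\sigma\sqrt{\log k}$ w.h.p., so $\tau=k/h$ gives recovery once $s\ge C\sqrt{\log k}$. Without rescaling the colors, this is the regime in which the error is largest.

## 6 CONCLUSION

We found the contrast at which quickshift recovers a noisy edge, and the size of its error for fainter edges. Apart from Proposition 3.1, the results are asymptotic. We did not optimize the logarithmic factors or run experiments, and we do not claim that the non-monotonicity is visible at the default $k=5$.

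Curved edges, vanishing signal-to-noise ratios, and a limit law for the error at scale $k^{3/5}$ are left for future work.

---

# Supplementary material

Section A proves Lemma 2.1, Section B the results on strong edges, and Section C Theorem 4.1. Outside Section B.1, Assumptions 2.1 and 2.2 hold and $k$ is large. We write $B(o,\rho)$ for the disc of center $o$ and radius $\rho$.

Since $d_m\ge k$, the following fact is available throughout: *if $H_z<H_x$ and $d(x,z)\le k$, then $x$ has a link of length at most $d(x,z)$.*

## A ENERGY APPROXIMATION

*Proof of Lemma 2.1.* Translate the colors so that $Y_x:=\xi_x/\sigma=Z_x+\varepsilon_xs\mathbf e/2$. Fix $x$ and let $\omega_y=e^{-|x-y|^2/(2k^2)}/\Sigma^2$ on its window. Then
$$\sum\omega_y=1,\qquad \sum\omega_y\varepsilon_y=\varepsilon_x\varphi(u_x),\qquad \sum\omega_y^2\le\max\omega_y\le k^{-2}.$$

At most $k^{\nu+2}$ pixels have depth at most $23k$, so w.h.p. they all satisfy $\|Z_y\|\le C\sqrt\ell$. Since $|1-e^{-t}-t|\le t^2$ for $t\ge0$, for $x\in W$ we get
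$$H_x=\sum_y\omega_y\|Y_x-Y_y\|^2-3-\frac{s^2}4+O\Big(\frac{(s+\sqrt\ell)^4}{k^2}\Big).$$
Expanding the square, the right side without its error term equals
$$t_x^2-\psi_x-2Y_x\cdot\sum_y\omega_yZ_y+s\sum_y\omega_y\varepsilon_yZ_y\cdot\mathbf e+\sum_y\omega_y(\|Z_y\|^2-3).$$
By Bernstein's inequality and a union bound, w.h.p. the three sums are $O(\sqrt\ell/k)$ for all $x\in W$. As $s\ge1/A$, the total error is at most $\eta$. ∎

For a standard Gaussian $Z$ in $\mathbb R^3$, let $p(a,t)=\mathbb P(\|Z+a\mathbf e\|\le t)$. Define the *rank* of $x$ by
$$V_x=p(a_x,t_x).$$
The ranks are i.i.d. and uniform on $[0,1]$.

Let $\Omega$ be the event that every $x\in W$ satisfies the bound of Lemma 2.1, $\|Z_x\|\le C\sqrt\ell$, and $V_x\ge k^{-\nu-3}$. It holds w.h.p. On $\Omega$, the noise vectors $\sigma Z_x$ in $W$ have norm at most $\zeta:=C\sigma\sqrt\ell$. In particular $d(x,z)\le|x-z|+2\zeta$ when $x,z\in W$ are on the same side.

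## B STRONG EDGES

### B.1 Proof of Proposition 3.1

Let $b=\min(h,k)$, so that $\zeta\le b^2/(C_0k)\le b/C_0$. Let $f(t)=e^{-t^2/(2k^2)}$. Without noise,
$$P_x/\Sigma^2=\tfrac12(1+f(h))+\tfrac12(1-f(h))\varphi(u_x),\qquad 1-f(h)\ge b^2/(4k^2).$$
Noise changes each color distance by at most $2\zeta$, and $|f'(t)|\le\min(t,k)/k^2$. So at depths up to $3k$, it changes $P_x/\Sigma^2$ by at most $4\zeta b/k^2$. Hence $P_z>P_x$ whenever $\varphi(u_z)-\varphi(u_x)>64\zeta/b$. By (1), for $C_0$ large,
$$u_x+b/2\le u_z\le3k\quad\Longrightarrow\quad P_z>P_x. \tag{2}$$

Suppose that $x\to y$ crosses, so that $u_x+u_y\le3k$. If $u_x>2k$, then $u_y<k$ and (2) gives $P_x>P_y$, which is impossible.

Thus $u_x\le2k$. Let $z$ be the pixel in the same row that is $\lceil b/2\rceil$ columns deeper. By (2), $P_z>P_x$. Using $\lceil b/2\rceil^2\le1+\frac34b^2$ and $\zeta<h/16$,
$$d(x,z)^2\le1+\tfrac34h^2+4\zeta^2<1+(h-2\zeta)^2\le d(x,y)^2.$$
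This contradicts the choice of $y$. ∎

### B.2 Crossing links are short

Set
$$g_x=-\varepsilon_xZ_x\cdot\mathbf e/\sqrt\ell,\qquad S_x=\frac{s^2/4-H_x}{s\sqrt\ell}.$$
The score $S$ increases along links. The $g_x$ are i.i.d., and $\mathbb P(g_x\ge b)=k^{-b^2/2+o(1)}$, uniformly for bounded $b\ge0$.

Suppose that $\ell\le s\le\ell\sqrt k$, so that $\eta=o(s)$. Expanding $t_x^2$ shows that on $\Omega$, uniformly on $W$,
$$S_x=(1-\varphi(u_x))\,g_x+\frac{s\,\varphi(u_x)}{2\sqrt\ell}+o(1),\qquad |g_x|\le C. \tag{3}$$

**Lemma B.1 (Short crossings).** *Let $\ell\le s\le\ell\sqrt k$ and $D=\lceil Ck\sqrt\ell/s\rceil$, with $C$ large. On $\Omega$, every crossing link has length at most $2D$, and no path starting at depth at least $3D$ crosses.*

*Proof.* Note that $\zeta=o(D)$ and $D=o(k)$. By (1) and (3), $S_z>S_y$ whenever $y,z\in W$, $u_y\le2k$ and $u_z\ge u_y+D$.

Let $x\to y$ cross. If $u_x>2k$, then $u_y<k$ and $S_x>S_y$, which is impossible. So $u_x\le2k$, and the pixel $D$ columns deeper has a higher score than $x$. Hence $u_x\le d(x,y)\le2D$.

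Every pixel of $W$ at depth at least $3D$ therefore has a higher score than $x$, and cannot precede $x$ on a path. A path coming from outside $W$ would visit such a pixel, since a link changes the depth by at most $3k$. ∎

### B.3 Proof of Theorem 3.1

By passing to subsequences, we may assume that
$$\frac{h^2}{\beta\sigma k\sqrt\ell}\to\alpha\in[0,\infty],\qquad\alpha\ne\alpha_\nu.$$
If $\alpha=\infty$, Proposition 3.1 applies on $\Omega$. If $s\le\sqrt k\ell^{-6}$, the edge is w.h.p. not recovered, by the first part of Theorem 4.1, whose proof does not use the present section.

We may thus assume that $\alpha<\infty$ and $\sqrt k\ell^{-6}\le s\le\ell\sqrt k$. Then $h=k^{1/2+o(1)}$ and $\zeta=o(h)$. For $u=o(k)$ we have $\varphi(u)\sim2u/(\beta k)$. So (3) gives, on $\Omega$ and uniformly for $u_x=O(h)$,
$$S_x=g_x+\alpha u_x/h+o(1). \tag{4}$$
From now on $\delta$ denotes a small constant, and $C$ may depend on $\alpha$ but not on $\delta$.

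**Case $\alpha>\alpha_\nu$.** A disc of radius $\delta h$ contains $k^{1+o(1)}$ pixels. So w.h.p. every such disc centered at depth at most $k$ contains a pixel with $g\ge\sqrt2-\delta$. We work on this event and on $\Omega$.

Let $x\to y$ cross. Since $\alpha>0$, we have $D=O(h)$, so the link has length $O(h)$ by Lemma B.1. Write $u_y=h\sinh\theta$, where $\theta$ is bounded. Then
$$d(x,y)\ge\sqrt{u_y^2+(h-2\zeta)^2}\ge(\cosh\theta-o(1))h.$$
Consider the disc of radius $\delta h$ whose center lies in the row of $x$ and is $(\cosh\theta-2\delta)h$ deeper than $x$. It contains a pixel $z$ with
$$g_z\ge\sqrt2-\delta,\qquad u_z\ge u_x+(\cosh\theta-3\delta)h,\qquad d(x,z)<d(x,y).$$
Necessarily $S_z\le S_x<S_y$. By (4),
$$g_x\ge\sqrt2+\alpha\cosh\theta-C\delta,\qquad g_y\ge\sqrt2+\alpha e^{-\theta}-C\delta.$$
For a given pair $(x,y)$, this has probability at most $k^{-J(\alpha)+C\delta}$. There are $O(nh^3)=k^{\nu+3/2+o(1)}$ possible pairs. Since $J(\alpha)>\nu+\frac32$, a union bound concludes for small $\delta$.

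**Case $\alpha<\alpha_\nu$.** Let $\theta$ attain the minimum in $J(\alpha)$. Put
$$M=\cosh\theta,\quad b_1=\sqrt2+\alpha M,\quad b_2=\sqrt2+\alpha e^{-\theta},\quad N=4(1+\alpha).$$
For a point $o$ of the edge, let $o'$ be the point at depth $h\sinh\theta$ to its right. Consider the event that:

- some left pixel $x\in B(o,\delta h)$ has $g_x\in[b_1+N\delta,\ b_1+(N+1)\delta]$;
- every other left pixel of $B(o,2Mh)$ has $g\le\sqrt2+\delta$;
- some right pixel $y\in B(o',\delta h)$ has $g_y\ge b_2+3N\delta$.

Different choices of $x$ give disjoint events. For each choice the three conditions are independent, and the second has probability $1-o(1)$. So the event has probability at least
$$k^{1-(b_1+N\delta)^2/2+o(1)}\cdot k^{1-(b_2+3N\delta)^2/2+o(1)}\ge k^{2-J(\alpha)-C\delta}.$$
We can choose $k^{\nu-1/2+o(1)}$ points $o$ for which the discs $B(o,2Mh)$ are disjoint, and the corresponding events are independent. Since $J(\alpha)<\nu+\frac32$, for small $\delta$ one of them occurs w.h.p.

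On that event and $\Omega$, we have $d(x,y)\le(M+3\delta)h$. By (4),
$$S_y-S_x\ge(2N-1-2\alpha)\delta-o(1)>0.$$
So $x$ has a link of length at most $(M+3\delta)h$. Any other left pixel $z$ within this distance of $x$ satisfies
$$S_z-S_x\le(1+3\alpha-N)\delta+o(1)<0.$$
The link of $x$ therefore crosses. ∎

## C FAINT EDGES

In this section $s\le\sqrt k\ell^{-6}$, and we set
$$r=w\ell^{-10},\qquad R=w\ell^{10}.$$
Then $\sqrt k\ell^{-4}\le r\le Ak\ell^{-10}$, and $h+2\zeta=o(r)$. If $s\le\ell$ then $w\ge k^{3/5}$, and if $s>\ell$ then $w=k/s$.

### C.1 Energies are ordered like ranks

With $\gamma_3$ the standard Gaussian density,
$$p(a,t)=t^3\int_{\|v\|\le1}\gamma_3(tv-a\mathbf e)\,dv. \tag{5}$$
For $t\le1/s$ and $0\le a\le s/2$, this is of order $t^3e^{-a^2/2}$. Moreover $0\le s^2/4-a_x^2\le s^2\varphi(u_x)/2$. So for $t\le1/s$,
$$p(a_x,t)\ge ct^3e^{-s^2/8}\ \text{ always},\qquad p(a_x,t)\le Ct^3e^{-s^2/8}\ \text{ if }u_x\le k/s^2. \tag{6}$$

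**Definition C.1 (Ordered set).** A subset of $W$ is *$\rho$-ordered* if any two of its pixels $x,y$ with $V_x\ge1/(\ell\rho^2)$ and $|x-y|\le\ell^2\rho$ satisfy
$$H_y\le H_x\quad\Longrightarrow\quad V_y\le(1+\ell^{-4})V_x.$$

**Lemma C.1 (Ordered strips).** *On $\Omega$:*

(a) *if $s\le\ell$, the strip $\{u\le\min(5R,k/\ell^2)\}$ is $r$-ordered;*

(b) *if $s>\ell$, the strip $\{u\le\ell r\}$ is $r$-ordered;*

(c) *if $s\le\ell$, the set $\{3k<u\le20k\}$ is $k^{1/3}$-ordered.*

*Proof.* Marginals of log-concave functions are log-concave (Prékopa, 1973). The set $\{(z,a,t):\|z+a\mathbf e\|\le t\}$ is convex, so $\log p$ is concave in $(a,t)$.

Let $\mu=\mathbb E\big[\|Z\|\ \big|\ \|Z+a\mathbf e\|\le t\big]$. Differentiating (5) gives
$$|\partial_a\log p|\le\mu,\qquad 0\le\partial_t\log p\le3/t+\mu.$$
When $p(a,t)\ge k^{-\nu-3}$, we have $\mu\le\ell/2+k^{\nu+3}\,\mathbb E\big[\|Z\|\mathbf 1_{\|Z\|>\ell/2}\big]\le\ell$.

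If $H_y\le H_x$, Lemma 2.1 gives $t_y-t_x\le(|\psi_x-\psi_y|+2\eta)/(2t_x)$. Bounding $\log p$ by its tangent plane at $(a_x,t_x)$,
$$\log\frac{V_y}{V_x}\le C\ell\left[|a_x-a_y|+\frac{|\psi_x-\psi_y|+\eta}{\min(t_x,t_x^2)}\right].$$
It suffices to show that the bracket is $o(\ell^{-5})$. In cases (a) and (b), (1) and $w\le k/s$ give
$$|a_x-a_y|\le C\ell^{-8},\qquad|\psi_x-\psi_y|\le Cs^2\max(u_x,u_y)\,\ell^2r/k^2.$$

(a) Here $\eta\le2\ell^4/k$ and $V_x\ge\ell^{19}/w^2$.

Suppose first that $t_x\le1/s$. By (6) and $e^{s^2/8}\ge w^5/k^3$,
$$\min(t_x,t_x^2)\ge c\,\ell^{12}w^2/k^2\ge k^{-4/5}.$$
The depth bound $5R$ gives $|\psi_x-\psi_y|\le C\ell^4w^2/k^2$. So the bracket is $O(\ell^{-8})$.

Suppose next that $t_x>1/s$. Then $\min(t_x,t_x^2)\ge\ell^{-2}$. The depth bound $k/\ell^2$ gives $|\psi_x-\psi_y|\le Cs^2r/k\le C\ell^{-9}$. So the bracket is $O(\ell^{-7})$.

(b) Here $t_x\ge a_x-C\sqrt\ell\ge s/4\ge1$. Also $|\psi_x-\psi_y|\le C\ell^{-17}$ and $\eta/s\le2\ell^3k^{-1/2}$.

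(c) Here $a$ vanishes and $\psi$ is constant. By (5), $t_x^3\ge cV_x$, so $\min(t_x,t_x^2)\ge k^{-1/2}$. Finally $\eta\le2\ell^4/k$. ∎

### C.2 Paths quickly reach small ranks

**Lemma C.2 (Descent).** *There are constants $\lambda_0$ and $C_1$ with the following property. Let $\lambda_0\le\lambda\le\ell$, let $k^{1/3}\le\rho\le k\ell^{-5}$, and let $\mathcal B=B(o,C_1\lambda^4\rho)$ for some point $o$. On $\Omega$, outside an event of probability at most $e^{-c\lambda^2}$, if $\mathcal B$ is $\rho$-ordered, then the path of every pixel of $B(o,\rho)$ reaches a pixel of rank at most $\rho^{-2}$ without leaving $\mathcal B$.*

*Proof.* For $0\le m\le M:=\lceil\log_2\rho\rceil$, set
$$\rho_m=2^{-m}\rho,\qquad q_m=\rho_m^{-2},\qquad\lambda_m=\lambda+m,\qquad L_m=\lceil\lambda_m^3\rceil.$$
Then $1\le q_M<4$ and $\lambda_m\le3\ell$. Treating $m\ge M/2$ and $m<M/2$ separately shows that $\lambda_m\rho_m\ge c\ell\ge2\zeta$. Choose $C_1$ so that
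$$\rho+\sum_{m\ge1}3\lambda_m\rho_mL_m\le\tfrac12C_1\lambda^4\rho. \tag{7}$$
For each $1\le m\le M$ we require two properties.

*Covering.* Every axis-parallel square of side $\lambda_m\rho_m$ that meets $\mathcal B$ contains a pixel with rank in $[q_m/16,q_m/8]$.

Each such square contains a cell of a fixed grid of mesh $\lambda_m\rho_m/2$. A union bound over cells shows that covering fails with probability at most $C\lambda^84^me^{-c\lambda_m^2}$.

*No long chain.* With $L=L_m$, there are no distinct pixels $x_1,\dots,x_L$ such that $x_1\in\mathcal B$, $V_{x_1}\le q_m$, and for all $i<L$,
$$|x_{i+1}-x_i|\le3\lambda_m\rho_m,\qquad V_{x_{i+1}}\le V_{x_i}+q_m/L.$$

We adapt the usual count of monotone paths. For such a chain, the variables $V_{x_i}-(i-1)q_m/L$ are nonincreasing and lie in $[-q_m,q_m]$. For fixed pixels, this has probability at most $(2q_m)^L/L!$. There are at most $C\lambda^8\rho^2(C\lambda_m^2\rho_m^2)^{L-1}$ choices of pixels. So for $\lambda_0$ large, the property fails with probability at most
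$$C\lambda^84^m(C\lambda_m^2)^L/L!\le C\lambda^84^me^{-L}.$$

Summing over $m$, all these properties hold outside an event of probability at most $e^{-c\lambda^2}$.

Now follow a path from $B(o,\rho)$. For $m=M,\dots,1$, *phase $m$* runs from its first pixel of rank at most $q_m$ to its first pixel of rank at most $q_{m-1}$. Consider a pixel $x$ of phase $m$ with $q_{m-1}<V_x\le2q_m$, lying within distance $\frac12C_1\lambda^4\rho$ of $o$.

Apply covering to a square with a corner at $x$ that extends away from the edge. This gives a pixel $z$ on the same side with
$$d(x,z)\le3\lambda_m\rho_m\le\ell^2\rho\le k,\qquad \frac1{4\rho^2}\le V_z<\frac{V_x}2.$$
Since $\mathcal B$ is ordered, $H_x\le H_z$ is impossible. So $x$ has a link $x\to y$ of length at most $3\lambda_m\rho_m$. Using the ordering again,
$$V_y\le V_x+2q_m\ell^{-4}\le V_x+q_m/L_m.$$

By induction, the rank stays at most $2q_m$ during the first $L_m$ steps of the phase, and (7) keeps the path within distance $\frac12C_1\lambda^4\rho$ of $o$. As there is no long chain, the phase ends in fewer than $L_m$ steps. Phase $1$ ends at a pixel of rank at most $q_0=\rho^{-2}$. ∎

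### C.3 Proof of the first part of Theorem 4.1

We use the following result of Aldous (2018, Section 3; it follows from Proposition 13 of the arXiv version, with our marks being the exponentials of his times).

> Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^2\times(0,\infty)$, with the last coordinate viewed as a mark. Let the parent of a point be the spatially nearest point with a smaller mark. Then almost surely any two points have a common ancestor.

Fix $\delta>0$. On $\Omega$, the disc $B(o,\ell r)$ is $r$-ordered by Lemma C.1(a) or (b). Apply Lemma C.2 with $\rho=r$ and a large constant $\lambda$, and put $\Lambda=C_1\lambda^4$. With probability at least $1-\delta-o(1)$, every path from $B(o,r)$ visits
$$T=\{x\in B(o,\Lambda r):V_x\le r^{-2}\}.$$
It remains to show that $T$ lies in a single superpixel.

For $G>\Lambda$ and $\kappa>0$, consider the following properties of a finite configuration in $B(0,4G)\times[0,2]$, with parents computed inside the configuration:

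- the points in $B(0,\Lambda)\times[0,1]$ have a common ancestor, which they reach without leaving $B(0,G)$;
- the marks exceed $\kappa$ and differ pairwise by more than $\kappa$;
- the spatial distances from any point to any two other points differ by more than $\kappa$.

By Aldous's result, the restriction of $\Pi$ has these properties with probability at least $1-\delta$, if we take $G$ large and then $\kappa$ small. Almost surely, whether they hold is unchanged by small perturbations of the points.

The ranks are i.i.d. uniform and $r\to\infty$. So on this bounded set, the process $\{((x-o)/r,\ r^2V_x)\}$ converges in law to $\Pi$. For large $k$, it therefore has the three properties with probability at least $1-2\delta$.

On this event and $\Omega$, let $x$ be a pixel on one of the ancestral lines from $T$, before the common ancestor. Let $y$ be its parent. We show that quickshift links $x$ to $y$.

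We have $V_y\ge\kappa/r^2$ and $V_x\ge(1+\kappa)V_y$, so the ordering gives $H_y<H_x$. Color distances are at most $h+2\zeta=o(r)$. Hence $x$ has a link $x\to y'$ with
$$|x-y'|\le|x-y|+o(r).$$
Thus $y'\in B(o,4Gr)$, and the ordering gives $V_{y'}\le(1+\ell^{-4})V_x$. So $y'$ belongs to the configuration. The separation of marks forces $V_{y'}<V_x$, and the separation of distances then forces $y'=y$.

All paths from $T$ therefore meet. Since $\delta$ is arbitrary, the claim follows. ∎

### C.4 Proof of the second part of Theorem 4.1

If two pixels on opposite sides share a superpixel, then one of their paths crosses. So it suffices to show that w.h.p. no path starting at depth greater than $w\ell^{13}$ crosses. For $s>\ell$ this follows from Lemma B.1, since $3D\le C\sqrt\ell\,w$.

Assume now that $s\le\ell$. We work on $\Omega$. By a union bound, we may also assume that the conclusion of Lemma C.2 holds with $\lambda=\ell$, for all $o\in W$ and both $\rho\in\{r,k^{1/3}\}$. Every crossing link has an end at depth at most $3k/2$.

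**Case $5R>k/\ell^2$.** Then $k^{3/5}e^{s^2/40}\ge w>k\ell^{-12}/5$. Hence $s\to\infty$ and $w\ell^{13}>10k$.

Before it crosses, a path starting deeper than $10k$ visits a pixel with depth in $(7k,10k]$. By Lemmas C.1(c) and C.2, it then reaches a pixel $z$ of rank at most $k^{-2/3}$, while staying at depth greater than $3k$. As $a_z=0$, we have $t_z\le1$, so
$$H_z\le2-s^2/4.$$
On the other hand, by (1), every pixel of depth at most $3k/2$ has energy at least $-(1-c)s^2/4-1>H_z$. The path can never visit such a pixel after $z$, so it does not cross.

**Case $5R\le k/\ell^2$.** Then $w<k/s$, so $w^5=k^3e^{s^2/8}$. Call a pixel *good* if its rank is at most $r^{-2}$. Applying the lower bound in (6) at $t=C\ell^{20/3}w/k\le1/s$ shows that every good pixel $z$ satisfies
$$t_z\le C\ell^{20/3}w/k=o(R/k).$$
Also $\eta=o(R^2/k^2)$. If $u_y\le2k$ and $u_z\ge u_y+R/2$, then by (1),
$$\psi_z-\psi_y\ge\tfrac{s^2}4\big(\varphi(u_z)-\varphi(u_y)\big)^2\ge cR^2/k^2.$$
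By Lemma 2.1, for $y,z\in W$,
$$z\text{ good},\quad u_y\le2k,\quad u_z\ge u_y+R/2\quad\Longrightarrow\quad H_z<H_y. \tag{8}$$

Since $R/r=\ell^{20}$, w.h.p. every axis-parallel square of side $R/10$ in $W$ contains a good pixel. Then each pixel $x$ of depth at most $5k$ has a good pixel $z$ on its own side with $u_z\ge u_x+R/2$ and $d(x,z)\le R$.

It follows that *every link $x\to y$ with an end at depth at most $2k$ has length at most $R$.* Indeed $u_x\le5k$, so we can take $z$ as above. If $u_x\le2k$, then (8) gives $H_z<H_x$. If $u_y\le2k<u_x$, it gives $H_z<H_y<H_x$. In both cases $d(x,y)\le d(x,z)\le R$.

Suppose now that a path starting deeper than $4R$ crosses. Let $x$ be the origin of its first crossing link. That link has length at most $R$, so $u_x\le R$.

By the same length bound, the first pixel of the path at depth at most $4R$ has depth greater than $3R$. From there, by Lemmas C.1(a) and C.2, the path reaches a good pixel $z$ while staying within distance $C_1\ell^4r\le R$. So $z$ precedes $x$ on the path, and $u_z\ge2R\ge u_x+R/2$.

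By (8), $H_z<H_x$. This is impossible, because the energy decreases along the path. Since $4R\le w\ell^{13}$, the proof is complete. ∎
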